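# Root-N inference for stratified Cox models with center-specific coefficients: a log log N threshold under overlap for polylogarithmically many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Registry studies of kidney graft failure often use Cox models stratified by transplant center. The de-biased lasso of Xia, Nan and Li gives root-$N$ confidence intervals in these models when the number of centers is fixed and all centers share their regression coefficients. We ask how far these two requirements can be relaxed. Only the coefficient of one exposure is taken to be common. Each center has its own baseline hazard, covariate distribution and coefficients for $p$ confounders, and the number of centers is unrestricted. We assume bounded linear predictors, random censoring with non-vanishing follow-up and event rates, and overlap, meaning that the exposure retains some variance given the confounders.

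We prove that no estimator is uniformly root-$N$ consistent if every center has at most $cp\log\log N$ patients, even when the baseline hazards are known. Conversely, we construct a uniformly root-$N$ consistent estimator, without sparsity, when every center has at least $Cp\log(p+\log N)$ patients and this number is $o(N)$. The two bounds agree up to constants when $p$ is at most a power of $\log N$. If overlap is replaced by the usual eigenvalue condition on the information matrix, centers of size at least of order $p\log N$ become necessary.

**Keywords:** Conditional likelihood; diverging number of covariates; incidental parameters; minimax lower bound; stratified survival data.

## 1 Introduction

Kidney transplants are performed at many centers, which differ in their patients and their clinical practice. To measure the association between a risk factor and graft failure, a registry study must account for these differences and for a long list of donor and recipient characteristics. Xia, Nan and Li (2022) did so with a Cox model stratified by center, and proposed a de-biased lasso via quadratic programming (DBL-QP). They proved asymptotic normality for a fixed number $K$ of centers, under a condition that requires $s_0p\log p=o(\sqrt N)$. Here $N$ is the sample size and $s_0$ is the number of nonzero coefficients.

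Their model lets the baseline hazard vary by center but keeps every coefficient common. Centers may well differ in how cold ischemia time or a comorbidity affects their patients. Because hazard ratios are not collapsible, ignoring such differences can bias even the coefficient of a randomized exposure (Gail, Wieand and Piantadosi, 1984). Allowing for them introduces $Kp$ nuisance coefficients, each informed by a single center. In the application of Xia, Nan and Li there are up to 107 centers, with median sizes near 30. How large must the centers be for root-$N$ inference to survive?

This is an incidental parameter problem (Neyman and Scott, 1948). In a linear model, least squares removes center-specific slopes exactly. In a logistic model, conditioning removes them, but it leaves information only if the covariates satisfy exact additive relations (Dano, Honoré and Weidner, 2025).

For general nonlinear models with $n$ observations per stratum, first-order bias correction requires $n\gg K^{1/3}$ (Sartori, 2003; Hahn and Newey, 2004). Corrections of higher fixed order reduce this power of $K$ (Dhaene and Jochmans, 2015; Bonhomme, Jochmans and Weidner, 2024). Dhaene and Weidner (2023) study corrections of increasing order as an approximate form of functional differencing (Bonhomme, 2012). Even a bias of order $e^{-cn}$ would call for $n\gtrsim\log K$.

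Related lower bounds concern high-dimensional linear regression (Cai and Guo, 2017) and honest inference with heterogeneous source cohorts, including Cox models (Meng and Li, 2026). We know of no earlier result that determines the necessary center size when nuisance slopes vary by center.

We show that the answer is doubly logarithmic. Under overlap and the other conditions of Appendix A, and for $p$ at most a power of $\log N$, order $\log\log N$ patients per center-specific coefficient are necessary and sufficient. The lower bound holds for every $p$. The upper bound in general uses order $\log(p+\log N)$ patients per coefficient. With a fixed number of centers of comparable sizes, it allows $p\log p=o(N)$ without sparsity. An example shows that overlap cannot be replaced by the eigenvalue condition of Xia, Nan and Li. Our results concern the rate for one coefficient, and we do not claim asymptotic normality or efficiency.

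Section 2 introduces the estimator, Section 3 states the bounds, and Section 4 concludes. Regularity conditions are listed in Appendix A, and the proofs are in the Supplement.

## 2 Rounded conditional scores for center-specific coefficients

Center $k=1,\dots,K$ has $n_k$ patients. Put $N=\sum_kn_k$, and let $n_{\min}$ and $n_{\max}$ be the smallest and largest sizes. Patient $i$ of center $k$ has an exposure $A_{ki}\in[0,1]$, confounders $Z_{ki}\in\mathbb R^p$, a failure time $T_{ki}$ and a censoring time $C_{ki}\le\tau$. We observe the covariates, $Y_{ki}=\min(T_{ki},C_{ki})$ and $\delta_{ki}=1(T_{ki}\le C_{ki})$. The hazard is

$$
\lambda_{ki}(t)=\lambda_{0k}(t)\exp(\theta A_{ki}+Z_{ki}^T\beta_k).\tag{2.1}
$$

The target is $\theta\in[-M,M]$. The model of Xia, Nan and Li corresponds to $\beta_1=\dots=\beta_K$.

### 2.1 Estimation method

Fix integers $m$ and $L\ge1$. Divide center $k$, in the order of the patient indices, into $\lfloor n_k/(2m)\rfloor$ blocks of $m$ pairs, and discard the remainder.

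Call pair $l$ *informative* if its earlier observed time is a failure. In that case, let $(a_l,z_l)$ be half the difference between the covariates of its first and second members. Set $\sigma_l=1$ if the first member fails first, and $\sigma_l=-1$ otherwise. For an uninformative pair, set $(a_l,z_l)=0$ and let $\sigma_l$ be a fair sign, which will not affect the estimator.

Let $\mathcal D$ be the collection of all $(a_l,z_l)$. As in Holt and Prentice (1974), the signs of one block have conditional law

$$
P(\sigma\mid\mathcal D)\propto\exp\Big\{\theta S(\sigma)+\sum_{l=1}^m\sigma_lz_l^T\beta_k\Big\},\qquad S(\sigma)=\sum_{l=1}^ma_l\sigma_l.\tag{2.2}
$$

Conditioning on $\sum_l\sigma_lz_l$ would eliminate $\beta_k$. With continuous confounders it would also determine $S$ and leave no information. We therefore condition on a rounded statistic and correct for the rounding.

Let $V$ be the $m\times p$ matrix obtained by applying Gram–Schmidt to the columns of $(z_1,\dots,z_m)^T$, with zero columns where necessary. Round its entries to the nearest multiples of $m^{-6}$ to obtain $\widetilde V$. The level sets of $\widetilde V^T\sigma$ partition $\{-1,1\}^m$ into *classes*. Let $\mathcal H_j$ be the space of functions that agree, on each class, with some polynomial of degree at most $j$ in $V^T\sigma$.

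For $t\in[-M,M]$, let $f_{t,j}$ be the residual from the least squares projection of $S$ on $\mathcal H_j$, with weights $e^{tS(\sigma)}$ on $\{-1,1\}^m$. Evaluate it at the observed signs and sum over blocks:

$$
U_j(t)=\sum_{\text{blocks}}f_{t,j}(\sigma).
$$

Approximate conditioning goes back at least to Pierce and Peters (1999), and polynomial projection of a score to Waterman and Lindsay (1996). The new point is that the degree can be exponentially large in $m/p$ while a constant fraction of the information remains.

> **Algorithm 1.**
>
> *Step 1.* Let $\widetilde\theta=\sup\{t\in[-M,M]:U_0(t)>0\}$, or $-M$ if this set is empty.
>
> *Step 2.* Let $\mathcal W=[\widetilde\theta-m^{-2},\widetilde\theta+m^{-2}]\cap[-M,M]$. Let $\widehat\theta$ be the largest $t\in\mathcal W\cap N^{-1/2}\mathbb Z$ with $U_L(t)>0$. If there is none, take the left endpoint of $\mathcal W$.

### 2.2 Tuning parameter selection

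The degree $L$ controls the bias, and the block size $m$ must be large enough to support that degree. With $C_0$ from Theorem 3.1, we take

$$
L=\lceil\log N\rceil,\qquad m=\lceil C_0p\log(2pL)\rceil\asymp p\log(p+\log N).\tag{2.3}
$$

For fixed $p$, a block has only $(\log N)^{O(1)}$ sign vectors. One evaluation of $U_L$ then takes $N(\log N)^{O(1)}$ arithmetic operations.

## 3 Center sizes required for valid root-N inference

Let $\mathcal P$ be the set of laws that satisfy (2.1) and Assumptions A.1–A.4, with fixed constants $M,\pi_0,\epsilon_0$. In asymptotic statements $N\to\infty$, and $K$, $p$ and the $n_k$ may depend on $N$.

**Theorem 3.1.** *There are constants $C_0,C_1$, depending only on $M,\pi_0,\epsilon_0$, with the following property. If $C_0p\log(2pL)\le m\le n_{\min}/2$, then for every $x\ge2$,*

$$
\sup_{P\in\mathcal P}P\Big(|\widehat\theta-\theta|>\frac{x}{\sqrt N}+e^{-L}\Big)\le C_1\Big(\frac1x+\frac mN\Big).
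$$

For fixed $p$, the bias term $e^{-L}$ can thus be made doubly exponentially small in the block size. Taking $x=2+2C_1/\alpha$ gives confidence intervals.

**Corollary 3.2.** *Choose $(m,L)$ by (2.3), and suppose that $n_{\min}\ge2m$ and $m=o(N)$. For every $\alpha\in(0,1)$ and all large $N$, the interval $\widehat\theta\pm(3+2C_1/\alpha)N^{-1/2}$ has coverage at least $1-\alpha$ throughout $\mathcal P$. In particular, this holds if $n_{\min}\asymp N$ and $p\log p=o(N)$.*

The next theorem shows that the factor $\log\log N$ cannot be removed. The infimum is over all estimators based on the full data.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, if $n_{\max}\le cp\log\log N$, then*

$$
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P}P\Big\{|\check\theta-\theta|\ge\frac{(\log N)^c}{\sqrt N}\Big\}\ge\frac12 .
$$

*This remains true if the supremum is restricted to laws with all of the following properties:*

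- *every baseline hazard equals $1/\tau$, and censoring occurs only at $\tau$;*
- *Assumption A.5 holds;*
- *at most $KpN^{-1/4}$ centers have $\beta_k\ne0$.*

Combining the two theorems gives the threshold.

**Corollary 3.4.** *Suppose that all centers have size $n$ and that $p\le(\log N)^b$ for a fixed $b$. There is a constant $C$, depending only on $b,M,\pi_0,\epsilon_0$, such that an estimator that is root-$N$ consistent uniformly over $\mathcal P$ exists if $n\ge Cp\log\log N$. No such estimator exists if $n\le cp\log\log N$.*

The double logarithm has a counting explanation. Removing the bias to accuracy $N^{-1/2}$ takes polynomials of degree about $\log N$. The signs of such polynomials in $p$ variables carry only about $p\log\log N$ bits, whereas $m$ pairs carry order $m$ bits. When $m$ is much larger, the nuisance functions cannot reproduce the exposure score. When the center is much smaller, a signed mixture of nuisance parameters can.

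Finally, overlap is essential to this threshold.

**Theorem 3.5.** *Let $\mathcal P'$ be defined as $\mathcal P$, with the overlap Assumption A.4 replaced by the eigenvalue Assumption A.5. There is an absolute constant $c>0$ such that, if $n_{\max}\le cp\log N$, then*

$$
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P'}P\big(|\check\theta-\theta|\ge N^{-1/2+c}\big)\ge\frac12 .
$$

*This holds even if the baseline hazard, censoring law and covariate law are known and common to all centers.*

Both lower bounds allow $K=1$, where (2.1) is a case of the model of Xia, Nan and Li. The laws in the proofs satisfy their Assumptions B.1–B.3 and B.5. Those assumptions together with $p=o(N)$ therefore do not suffice for uniform root-$N$ inference, by DBL-QP or by any other method.

## 4 Concluding remarks

Under Assumptions A.1–A.4, common nuisance coefficients are not needed for the root-$N$ rate. The required center size depends on the number of centers only through $\log\log N$. On the other hand, a bounded number of patients per coefficient never suffices over $\mathcal P$. That is the regime suggested by a registry with 94 covariates and about 30 patients per center, where some further restriction is needed. Our constants are conservative and are not intended as sample size guidance.

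Three questions remain open.

- When $\log p\gg\log\log N$, there is a gap between the necessary size $p\log\log N$ and the sufficient size $p\log p$.
- Below the threshold, we have not determined the exact minimax rate.
- Pairing discards information, and we do not know whether an efficient estimator exists at these center sizes.

## Appendix A: Regularity conditions

Fix $M\ge1$, $\pi_0\in(0,1]$ and $\epsilon_0\in(0,3/16]$.

**Assumption A.1.** Patients are independent, and identically distributed within each center. Given $(A_{ki},Z_{ki})$, the times $T_{ki}$ and $C_{ki}$ are independent.

**Assumption A.2.** $|\theta|\le M$, and $|Z_{ki}^T\beta_k|\le M$ almost surely.

**Assumption A.3.** $P(C_{ki}=\tau\mid A_{ki},Z_{ki})\ge\pi_0$ almost surely, and $\pi_0\le\int_0^\tau\lambda_{0k}(t)\,dt<\infty$.

**Assumption A.4 (overlap).** $E\operatorname{Var}(A_{ki}\mid Z_{ki})\ge\epsilon_0$ for every $k$.

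The next condition appears only in the lower bounds.

**Assumption A.5.** $\|Z_{ki}\|_\infty\le\sqrt2$. In every center, the Cox information matrix per patient for $(\theta,\beta_k)$ has smallest eigenvalue at least $10^{-4}$.

For a binary exposure, A.4 holds with some $\epsilon_0$ when the propensity score is bounded away from zero and one. Assumption A.5 prevents the exposure from being nearly a *linear* function of the confounders. Assumption A.4 prevents it from being nearly *any* function of them.

---

# Supplement

## S.1 Technical Lemmas

Lemmas S.1–S.3 are stated under the conditions of Theorem 3.1. Their constants depend only on $M,\pi_0,\epsilon_0$. We take $C_0$ sufficiently large, which makes both $m$ and $m/p$ large.

**Lemma S.1.** *Given $\mathcal D$, the signs are independent and satisfy (2.2). Moreover, $E\operatorname{Var}(a_l\mid z_l)\ge v_0$ for a constant $v_0>0$.*

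**Proof.** Condition on the covariates of a pair. Let $w_1,w_2\ge e^{-2M}$ be the relative risks and $\Lambda_{0k}$ the cumulative baseline hazard. The probability that the pair is informative and member $i$ fails first is

$$
w_i\int_0^\tau e^{-(w_1+w_2)\Lambda_{0k}(t)}P\{\min(C_1,C_2)\ge t\}\,d\Lambda_{0k}(t).
$$

The two probabilities are in the ratio $w_1:w_2$, which gives (2.2). Their sum is at least $\pi_1=\pi_0^2\{1-\exp(-2e^{-2M}\pi_0)\}$. Restricting to the event that the pair is informative, we get for any function $\phi$

$$
E\{a_l-\phi(z_l)\}^2\ge\pi_1E\Big\{\frac{A_1-A_2}{2}-\phi\Big(\frac{Z_1-Z_2}{2}\Big)\Big\}^2\ge\frac{\pi_1\epsilon_0}{2}.\qquad\square
$$

For one block, let $P_t$ be the law (2.2) with $t$ in place of $\theta$ and with the true $\beta_k$. Write $E_t$ for its expectation.

We use the following form of Warren's (1968) theorem; see Goldberg and Jerrum (1995). *If $m\ge p$ and $L\ge1$, then $m$ real polynomials of degree at most $L$ in $p$ variables have at most $(8eLm/p)^p$ sign patterns in $\{-1,0,1\}^m$.*

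**Lemma S.2.** *There is a constant $c_1>0$ with the following property. Each block has a function $Q$ of its $(a_l,z_l)_{l\le m}$ such that $0\le Q\le m$, $EQ\ge2c_1m$, and*

$$
E_t(S-\phi)^2\ge Q\qquad\text{for all }|t|\le M\text{ and }\phi\in\mathcal H_L.
$$

**Proof.** Put $\rho=e^{-3M}$. Under $P_t$, each sign takes each value with probability at least $\rho/2$. We can therefore generate the signs as follows. Put each index in a set $F$ independently with probability $\rho$. Draw fair signs on $F$, and draw the other signs independently from the residual laws.

For a fixed $F$, let $V_F$ and $\widetilde V_F$ be the corresponding row submatrices. Consider the functions of $\sigma_F$ that are polynomials of degree at most $L$ in $V_F^T\sigma_F$ on each level set of $\widetilde V_F^T\sigma_F$. Let $\Pi_F$ be the orthogonal projection on this space under the uniform law, whose $L^2$ norm is written $\|\cdot\|$.

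Fixing the signs outside $F$ only translates $V^T\sigma$ and $\widetilde V^T\sigma$. The restriction of any $\phi\in\mathcal H_L$ therefore lies in the range of $\Pi_F$, which also contains the constants. Hence

$$
E_t(S-\phi)^2\ge Q:=E_F\Big\|(1-\Pi_F)\sum_{l\in F}a_l\sigma_l\Big\|^2,\qquad 0\le Q\le m.
$$

Given the $z_l$, the projections are fixed, and the $a_l$ are independent with variances $v_l=\operatorname{Var}(a_l\mid z_l)\le1$. Thus

$$
E(Q\mid z_1,\dots,z_m)\ge E_F\sum_{l\in F}v_l\|\sigma_l-\Pi_F\sigma_l\|^2.\tag{S.1}
$$

Let $F'$ be the set of $l\in F$ with $\|\sigma_l-\Pi_F\sigma_l\|^2\le1/4$. For these $l$, the sign of $\Pi_F\sigma_l$ equals $\sigma_l$ with probability at least $3/4$.

There are at most $(2m^7+1)^p\le m^{8p}$ level sets. Applying Warren's theorem on each shows that the vector $(\operatorname{sign}\Pi_F\sigma_l)_{l\in F'}$ takes at most $\mathcal N=m^{8p}(8eLm)^p$ values. The expected maximum of $\mathcal N$ centered sub-Gaussian variables with variance proxy $|F'|$ is at most $(2|F'|\log\mathcal N)^{1/2}$. Consequently, for fair signs,

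$$
\frac{|F'|}{2}\le E\sum_{l\in F'}\sigma_l\operatorname{sign}(\Pi_F\sigma_l)\le(2|F'|\log\mathcal N)^{1/2}.
$$

It follows that $|F'|\le8\log\mathcal N$. By (S.1) and Lemma S.1,

$$
EQ\ge\tfrac14(\rho v_0m-8\log\mathcal N).
$$

Finally, $\log\mathcal N=p\{9\log(m/p)+9\log p+\log(8eL)\}\le\rho v_0m/16$ when $C_0$ is large. Take $c_1=\rho v_0/16$. $\square$

Let $B$ be the total number of blocks, so that $Bm\ge N/4$. Let $\mathcal E$ be the event $\sum_{\text{blocks}}Q\ge c_1Bm$, which is determined by $\mathcal D$. The blocks are independent, so Chebyshev's inequality gives

$$
P(\mathcal E^c)\le Cm/N.\tag{S.2}
$$

**Lemma S.3.** *There is a constant $c_2>0$ such that the following holds on $\mathcal E$. For $|t|\le M$ and $h=\theta-t$,*

$$
P\{hU_j(t)\le0\mid\mathcal D\}\le\frac{C}{Nh^2}
$$

*in each of two cases:*

1. *$j=0$ and $m^{-2}\le|h|\le c_2m^{-1/2}$;*
2. *$j=L$ and $e^{-L}/2\le|h|\le2m^{-2}$.*

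**Proof.** Fix a block, and put $f=f_{t,j}$, $\bar S=S-E_tS$ and $\eta=m^{-3}$. Write $(z_l^T\beta_k)_{l\le m}=V\xi$ with $\|\xi\|_2\le M\sqrt m$. The rounding error $R=\xi^T(V-\widetilde V)^T\sigma$ satisfies

$$
|R|\le M\sqrt{mp}\;m^{-5}\le\eta .
$$

On each class, $R$ is affine in $V^T\sigma$, and $P_t$ is proportional to $e^{tS+R}$.

Let $\widetilde P$ give each class the same mass as $P_t$, and be proportional to $e^{tS}$ within each class. Then

$$
\frac{dP_t}{d\widetilde P}=\frac{e^R}{\widetilde E(e^R\mid\text{class})}\in[e^{-2\eta},e^{2\eta}].
$$

By Taylor's theorem, this ratio is uniformly within $e^{2\eta}\eta^{j+1}$ of an element of $\mathcal H_j$.

The projection defining $f$ acts separately on each class, so $f$ is orthogonal to $\mathcal H_j$ in $L^2(\widetilde P)$. Since $|a_l|\le1/2$,

$$
\widetilde E(f\bar S)=\widetilde Ef^2\le\widetilde E\bar S^2\le e^{2\eta}m/4 .
$$

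Lemma S.2 gives $\widetilde Ef^2\ge e^{-2\eta}Q$. Changing measure back to $P_t$ yields

$$
E_tf^2\le m,\qquad|E_tf|\le\sqrt m\,\eta^{j+1},\qquad E_t(f\bar S)\ge Q/2-\eta m.\tag{S.3}
$$

Let $\mathcal L=dP_\theta/dP_t=e^{h\bar S}/E_te^{h\bar S}$. Hoeffding's lemma gives $E_te^{u\bar S}\le e^{u^2m/8}$ for all $u$. Since $h^2m\le1$ and $|e^x-1-x|\le x^2e^{|x|}$, it follows that

$$
E_t\mathcal L^2\le C,\qquad E_t(\mathcal L-1-h\bar S)^2\le Ch^4m^2 .
$$

Combine this with (S.3) by Cauchy–Schwarz, and sum over blocks. On $\mathcal E$,

$$
\operatorname{sign}(h)\,E\{U_j(t)\mid\mathcal D\}\ge Bm\Big[|h|\Big(\frac{c_1}{2}-\eta-C|h|\sqrt m\Big)-\eta^{j+1}\Big]\ge\frac{c_1}{4}Bm|h|.
$$

The last inequality holds in both cases when $c_2$ is small and $m$ is large.

It remains to bound the variance. In case 1, $f=\bar S-\widetilde E(\bar S\mid\text{class})$, so Jensen's inequality gives $E_tf^4\le CE_t\bar S^4\le Cm^2$. Hence $E_\theta f^2\le Cm$ by Cauchy–Schwarz. In case 2, $|h\bar S|\le1$, so $\mathcal L\le e$ and $E_\theta f^2\le em$. In both cases $\operatorname{Var}\{U_j(t)\mid\mathcal D\}\le CBm$, and Chebyshev's inequality completes the proof. $\square$

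**A submodel for the lower bounds.** Rescale time so that $\tau=1$, and take $\lambda_{0k}\equiv1$ and $C_{ki}\equiv1$. Choose orthogonal vectors $v_1,\dots,v_p\in\mathbb R^p$ with $\|v_j\|_2^2=p$ and $\|v_j\|_\infty\le\sqrt2$, for example the scaled discrete cosine basis. Fix a reference law $P_X$ for $(A,W)$ on a finite subset of $\{0,1\}\times[0,1]$, with covariance at least $I/20$. Let $\mathcal G$ be the set of probability densities with respect to $P_X$ that take values in $[1/2,3/2]$.

Each patient receives a label $G$, uniform on $\{1,\dots,p\}$. Given $G=j$ in center $k$, draw $(A,W)$ from a density $g_{kj}\in\mathcal G$, and put $Z=Wv_j$. Define $\beta_k$ by $v_j^T\beta_k=-u_{kj}$, where $u_{kj}\in[0,1]$. For $\theta\in[0,1]$, the hazard is

$$
w=e^{\theta A-u_{kj}W}\in[e^{-1},e].
$$

Assumptions A.1–A.3 clearly hold. Conditioning on $G$ and using $\sum_jv_jv_j^T=pI$ shows that $X=(A,Z^T)^T$ has covariance at least $I/40$. With $\bar x(t)$ the population weighted mean of $X$ over the risk set, the information matrix is

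$$
\int_0^1E\big[\{X-\bar x(t)\}^{\otimes2}we^{-wt}\big]\,dt\succeq e^{-1-e}\operatorname{Cov}(X).
$$

Thus A.5 holds as well.

We reveal the labels, which can only help the statistician, and call the patients with the same center and label a *group*. The *base law* has $(\theta,g,u)=(0,1,0)$, and $\|\cdot\|_2$ now denotes its $L^2$ norm. Relative to it, a group of size $q$ has likelihood ratio

$$
\mathcal L_q(\theta,g,u)=\prod_{i=1}^qg(A_i,W_i)\,w_i^{\delta_i}e^{-(w_i-1)Y_i}
=g^{\otimes q}\sum_{\alpha\in\mathbb N_0^q}c_\alpha\,e^{\theta\,\alpha\cdot A-u\,\alpha\cdot W}.
$$

The second expression is the power series in $(w_1,\dots,w_q)$. Its coefficients depend only on the $(Y_i,\delta_i)$. With $|\alpha|=\sum_i\alpha_i$, they satisfy

$$
\sum_\alpha|c_\alpha|x^{|\alpha|}\le(xe^{1+x})^q\qquad(x\ge1).\tag{S.4}
$$

The score for $\theta$ at the base law is

$$
\dot{\mathcal L}_q=\sum_{i=1}^qA_i(\delta_i-Y_i)=\sum_\alpha c_\alpha\,\alpha\cdot A .
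$$

For a finitely supported signed measure $\nu$ on $\mathcal G\times[0,1]$, with total variation $\|\nu\|$, define

$$
R_q=\dot{\mathcal L}_q-\int\mathcal L_q(0,g,u)\,d\nu(g,u).
$$

Under the base law, $(R_q)_{q\ge0}$ is a martingale. The next lemma turns an approximation of the score into two priors, in the spirit of Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016).

**Lemma S.4.** *Let $C_*\ge1$ be fixed. Suppose that for all large $N$ there are $P_X$, $\nu$ and $r$ such that*

$$
\|\nu\|\le N^{1/8},\qquad N^{-1/8}\le r\to0,\qquad\|R_q\|_2\le rC_*^q\quad\text{for all }q\ge0.
$$

*There is $c_*>0$, depending only on $C_*$, such that $n_{\max}\le c_*p\log(1/r)$ implies*

$$
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup P\big\{|\check\theta-\theta|\ge\tfrac12(Nr)^{-1/2}\big\}\ge\tfrac12 .
$$

*The supremum is over submodel laws in which at most $KpN^{-1/4}$ of the $(g_{kj},u_{kj})$ differ from $(1,0)$, and those lie in the support of $\nu$.*

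**Proof.** Let $\Delta$ be the point mass at $(1,0)$. Subtract a multiple of $\Delta$ from $\nu$ to make its total mass zero. This centers each $R_q$, so the bounds on $\|R_q\|_2$ persist. The positive and negative parts $\nu_\pm$ now have a common mass $\Gamma\le N^{1/8}$.

Put $h=(Nr)^{-1/2}$. Then $h(1+\Gamma)\le2N^{-5/16}\le r$ for large $N$. Consider two priors, under which the $(g_{kj},u_{kj})$ are independent:

$$
\theta=0,\quad(g_{kj},u_{kj})\sim(1-h\Gamma)\Delta+h\nu_+;
\qquad\qquad
\theta=h,\quad(g_{kj},u_{kj})\sim(1-h\Gamma)\Delta+h\nu_- .
$$

Let $F_0$ and $F_1$ be the resulting mixture densities of a group of size $q\ge1$. We have $F_0\ge1/2$, and

$$
\begin{aligned}
F_1-F_0={}&hR_q+\{\mathcal L_q(h,1,0)-1-h\dot{\mathcal L}_q\}-h\Gamma\{\mathcal L_q(h,1,0)-1\}\\
&+h\int\{\mathcal L_q(h,g,u)-\mathcal L_q(0,g,u)\}\,d\nu_- .
\end{aligned}
$$

The first two $\theta$-derivatives of $\mathcal L_q$ are bounded by $C^q$. The last three terms therefore total at most $2C^qh^2(1+\Gamma)\le2C^qhr$. For some $C_2$ depending only on $C_*$, it follows that

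$$
\operatorname{KL}(F_1,F_0)\le2\|F_1-F_0\|_2^2\le h^2r^2C_2^q .
$$

The labels have the same law under both priors, and the groups are independent given the labels. A group in center $k$ has size $q$ with probability at most $(n_k/p)^q/q!$. The divergence between the two mixtures of the full data is thus at most

$$
h^2r^2\sum_kp\,(e^{C_2n_k/p}-1)\le C_2r\,e^{C_2n_{\max}/p}\le C_2\sqrt r\to0,
$$

where we took $c_*=1/(2C_2)$.

By Pinsker's inequality, the error probabilities of any test between the priors sum to at least $1-o(1)$. Apply this to the test $1(\check\theta\ge h/2)$. Finally, $h\Gamma\le N^{-5/16}$, so Markov's inequality shows that both priors give probability $1-o(1)$ to the stated set of laws. $\square$

The following is a quantitative signed de Finetti representation; compare Janson, Konstantopoulos and Yuan (2016). Write $\operatorname{Sym}$ for averaging over permutations of the arguments.

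**Lemma S.5.** *If $\phi_1,\dots,\phi_D$ are complex functions of $(A,W)$ bounded by one, then*

$$
\operatorname{Sym}(\phi_1\otimes\dots\otimes\phi_D)=\int g^{\otimes D}\,d\kappa(g)
$$

*for a finitely supported complex measure $\kappa$ on $\mathcal G$ with $\|\kappa\|\le100^D$.*

**Proof.** Given $\phi$ with mean $\bar\phi$ under $P_X$, put $g'=1+\operatorname{Re}(\phi-\bar\phi)/4$ and $g''=1+\operatorname{Im}(\phi-\bar\phi)/4$. Both belong to $\mathcal G$, and

$$
\phi=4g'+4\mathrm i\,g''+(\bar\phi-4-4\mathrm i)\cdot1 .
$$

The moduli of these coefficients sum to less than 15. At the cost of a factor $15^D$, it therefore suffices to treat $g_1,\dots,g_D\in\mathcal G$. By inclusion–exclusion,

$$
\operatorname{Sym}(g_1\otimes\dots\otimes g_D)=\sum_{\emptyset\ne I\subset\{1,\dots,D\}}(-1)^{D-|I|}\frac{|I|^D}{D!}\Big(\frac1{|I|}\sum_{i\in I}g_i\Big)^{\otimes D}.
$$

The coefficients have total modulus at most $(2e)^D$, and $30e<100$. $\square$

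**Lemma S.6.** *Let $\omega\ge0$, let $d$ be an integer, and let $0<s_*\le d$. There is a finitely supported complex measure $\mu$ on $[0,1]$, with $\|\mu\|\le3\cdot7^d$, whose transform $\psi(s)=\int e^{-us}d\mu(u)$ satisfies*

$$
|\psi(s)|\le1\quad(s\ge0),\qquad|\psi(s)-e^{\mathrm i\omega s}|\le C\omega\sqrt{s_*/d}\quad(0\le s\le s_*).
$$

**Proof.** Substitute $x=e^{-s/d}=\cos^2(\varphi/2)$. For $s\le s_*$,

$$
|ds/d\varphi|=d\,(e^{s/d}-1)^{1/2}\le(2ds_*)^{1/2}.
$$

The even periodic function $\exp[\mathrm i\omega\min\{s(\varphi),s_*\}]$ is therefore Lipschitz with constant $\omega(2ds_*)^{1/2}$.

Convolve it with the Jackson kernel. This kernel is an even, nonnegative trigonometric polynomial of degree at most $d$, with integral one and first absolute moment at most $C/d$ (DeVore and Lorentz, 1993, Chapter 7). The convolution is bounded by one and has the stated approximation error.

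It has the form $\sum_{j\le d}b_j\mathsf T_j(2x-1)$, where $|b_j|\le2$ and $\mathsf T_j$ is the Chebyshev polynomial. By the three-term recurrence, the coefficients of $\mathsf T_j(2x-1)$ have total modulus at most $7^j$. Since $x^j=e^{-(j/d)s}$, expanding in powers of $x$ gives $\mu$. $\square$

## S.2 Proofs of Main Theorems

**Proof of Theorem 3.1.** By (S.2), we may condition on a design in $\mathcal E$. The weighted mean of $S$ on a class is nondecreasing in $t$, so $U_0$ is nonincreasing. Apply case 1 of Lemma S.3 at those of the points $\theta\pm\min(s,c_2m^{-1/2})$ that lie in $[-M,M]$. This gives

$$
P(|\widetilde\theta-\theta|>s\mid\mathcal D)\le C\Big(\frac1{Ns^2}+\frac mN\Big)\qquad(s\ge m^{-2}).\tag{S.5}
$$

Put $r=xN^{-1/2}+e^{-L}$. If $r\ge2m^{-2}$, the theorem follows from (S.5) with $s=r/2$, because $|\widehat\theta-\widetilde\theta|\le m^{-2}$.

Suppose that $r<2m^{-2}$. By (S.5) with $s=m^{-2}$, we have $\theta\in\mathcal W$ except with probability $C(x^{-2}+m/N)$.

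Consider the grid points $t\in[-M,M]$ with $r/2\le|t-\theta|\le2m^{-2}$. By case 2 of Lemma S.3, all of them satisfy $(\theta-t)U_L(t)>0$, except with probability at most

$$
C\sum_{j\ge0}(x/2+j)^{-2}\le C'/x .
$$

On these two events, $\widehat\theta\le\theta+r/2$. Also $\widehat\theta\ge\theta-r$. Indeed, either the left endpoint of $\mathcal W$ is at least $\theta-r$, or $\mathcal W$ contains a grid point in $[\theta-r,\theta-r/2]$, where $U_L$ is positive. $\square$

**Proof of Theorem 3.3.** Put

$$
D=\lfloor(\log\log N)/160\rfloor,\qquad J=\lceil e^{26D}\rceil,\qquad d=12DJ^3 .
$$

Under $P_X$, let $A$ be a fair Bernoulli variable, and let $W$ be independent of $A$ and uniform on $\{0,1/J,\dots,(J-1)/J\}$. Every law in the submodel has $P(A=1\mid G,W)\in[1/4,3/4]$. Hence it satisfies A.4 and belongs to $\mathcal P$. We construct $\nu$ for Lemma S.4.

*Construction.* Let $\mathcal I=\{\alpha\in\mathbb N_0^D:|\alpha|\le12D\}$, so that $|\mathcal I|=\binom{13D}{D}\le e^{4D}$. Let $\Omega=\{2\pi j/(12D):0\le j<12DJ\}$, and write $\operatorname{avg}_\omega$ for the average over $\Omega$. For $\omega\in\Omega$, define a function of the covariates of $D$ patients by

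$$
H_\omega=\sum_{\alpha'\in\mathcal I}(\alpha'\cdot A)\,e^{-\mathrm i\omega\,\alpha'\cdot W}.
$$

It is symmetric in the patients. It is also a linear combination of tensor products of functions bounded by one, with coefficients of total modulus at most $12De^{4D}$. By Lemma S.5,

$$
H_\omega=\int g^{\otimes D}\,d\kappa_\omega(g),\qquad\|\kappa_\omega\|\le12De^{4D}100^D .
$$

Take $\mu_\omega$ and $\psi_\omega$ from Lemma S.6 with $s_*=12D$. Since $\omega\le2\pi J$, the approximation error on $[0,12D]$ is at most $CJ^{-1/2}$. Set

$$
\nu=\operatorname{Re}\operatorname{avg}_\omega(\kappa_\omega\otimes\mu_\omega).
$$

For large $N$,

$$
\|\nu\|\le36De^{4D}100^D7^d\le\exp(e^{80D})\le\exp(\sqrt{\log N})\le N^{1/8}.
$$

*Groups of size $D$.* Put $\Psi(s)=\operatorname{Re}\operatorname{avg}_\omega H_\omega\psi_\omega(s)$. Then $|\Psi(s)|\le12De^{4D}$ for all $s\ge0$, and

$$
R_D=\sum_\alpha c_\alpha\{\alpha\cdot A-\Psi(\alpha\cdot W)\}.
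$$

By (S.4), $\sum_\alpha|c_\alpha|\le e^{2D}$ and $\sum_\alpha|c_\alpha|e^{|\alpha|}\le e^{5D}$. The terms with $\alpha\notin\mathcal I$ therefore contribute at most

$$
e^{-7D}(12D+12De^{4D})\le24De^{-3D}.
$$

For $\alpha\ne\alpha'$, the probability that $\alpha\cdot W=\alpha'\cdot W$ is at most $1/J$. Outside an event of probability at most $e^{8D}/J$, the numbers $\alpha\cdot W$ with $\alpha\in\mathcal I$ are thus distinct. They are multiples of $1/J$ in $[0,12D)$, so discrete Fourier inversion then gives

$$
\operatorname{avg}_\omega H_\omega e^{\mathrm i\omega\,\alpha\cdot W}=\alpha\cdot A\qquad(\alpha\in\mathcal I).
$$

The terms with $\alpha\in\mathcal I$ consequently contribute at most $CDe^{6D}J^{-1/2}$ outside the exceptional event, and at most $24De^{6D}$ on it. Altogether, for large $N$,

$$
\|R_D\|_2\le24De^{-3D}+CDe^{10D}J^{-1/2}\le e^{-2D}.
$$

*Other group sizes.* For $q\le D$, the martingale property gives $\|R_q\|_2\le e^{-2D}$. For $q>D$, use $|\psi_\omega|\le1$, $g\le3/2$ and (S.4) to obtain

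$$
|R_q|\le q+12De^{4D}100^D(3e^2/2)^q\le e^{-2D}C_*^q,
$$

with an absolute constant $C_*$.

Lemma S.4 now applies with $r=e^{-2D}\asymp(\log N)^{-1/80}$. Since $\log(1/r)\sim(\log\log N)/80$, the theorem follows for a sufficiently small $c$. $\square$

**Proof of Theorem 3.5.** Put $d=\lfloor(\log_2N)/128\rfloor$ and $\varepsilon=2^{-d/2}$. Under $P_X$, let $W=(W_0+\varepsilon A)/2$, where $W_0$ and $A$ are independent fair Bernoulli variables. The covariance of $(A,W)$ is at least $I/20$ for large $N$. We use only the density $g=1$, so the covariate law is known and common to all centers.

Let $\omega=4\pi$. Since $\alpha\cdot W_0$ is an integer,

$$
\Big|\frac{\sin(\omega\,\alpha\cdot W)}{2\pi\varepsilon}-\alpha\cdot A\Big|\le7\varepsilon^2|\alpha|^3.\tag{S.6}
$$

For $s\ge0$, put $x=1-e^{-s/d}\le s/d$, and expand

$$
e^{\mathrm i\omega s}=(1-x)^{-\mathrm i\omega d}=\sum_{j\ge0}b_jx^j .
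$$

The numbers $|b_j|$ are at most the corresponding coefficients of $(1-x)^{-\omega d}$. Let $\psi(s)$ be the sum over $j\le d$.

- If $x\le1/4$, the remainder is at most $2^{-d}(1-2x)^{-\omega d}\le2^{-d}e^{4\omega s}$.
- If $x>1/4$, then $s>d/4$, and the remainder is at most $e^{\omega s}\le2^{-d}e^{(\omega+3)s}$.

In both cases,

$$
|\psi(s)-e^{\mathrm i\omega s}|\le\varepsilon^2e^{51s}.\tag{S.7}
$$

As a polynomial of degree $d$ in $e^{-s/d}$, the function $\psi$ is the Laplace transform of a finitely supported measure $\mu$ on $[0,1]$. This measure satisfies

$$
\|\mu\|\le\sum_{j\le d}|b_j|2^j\le4^d2^{\omega d}\le2^{15d}.
$$

Take $\nu=\operatorname{Im}\mu/(2\pi\varepsilon)$, with $g=1$. Then $\|\nu\|\le2^{16d}\le N^{1/8}$. By (S.4), (S.6) and (S.7),

$$
|R_q|\le8\varepsilon\sum_\alpha|c_\alpha|e^{51|\alpha|}\le8\varepsilon\,C_*^q\qquad(q\ge0),
$$

with an absolute constant $C_*$. Lemma S.4 with $r=8\varepsilon\asymp N^{-1/256}$ gives the result for a sufficiently small $c$. $\square$
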